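# A Short Convergence Proof for Decentralized Anti-coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical agents who share a set of channels must somehow end up with one agent on each channel. How long does this take without a coordinator? Cigler and Faltings (2013) gave a learning rule based on a common random signal, and showed that it reaches an efficient correlated equilibrium in expected polynomial time.

We give a short, self-contained proof of their theorem. For one channel and one signal value, we define a weight that decreases in expectation until the channel has exactly one user. A union bound finishes the argument.

The proof also gives more. With $N$ agents, $C$ channels, $K$ signal values and back-off probability $p$, the expected convergence time from any initial state is $O\big(\frac{K(C+\log N)\log(2KC)}{p(1-p)}\big)$, and its tail is exponential. The original bound is quadratic in $C$.

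## 1. Introduction

Suppose that $N$ agents compete for $C\le N$ channels, and that a channel works only when a single agent uses it. Cigler and Faltings (2013) proposed a simple rule: after a collision, leave with probability $p$; while idle, inspect a random channel and take it if it is free. The agents keep a separate choice for each of the $K$ values of a common signal. Their main theorem (Theorems 12 and 13 in their paper) says that this rule reaches an efficient correlated equilibrium after

$$O\left((K\log K+2K)\,\frac{C}{1-p}\left[C+\frac1p\log N\right]+1\right) \tag{1}$$

steps in expectation.

What makes this hard to prove? Consider two agents who collide. If exactly one leaves, the channel is allocated for good. If both leave, it is empty, and many agents may enter it together. Progress can therefore be lost. The channels also interact: an empty channel cannot be filled while all agents are busy elsewhere.

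The original proof builds up from special cases. For one channel, it bounds the duration of a collision using a theorem of Rego (1992), bounds the probability of a single survivor by induction, and counts restarts. For several channels, it divides time into alternating periods of collision and search. For several signals, it applies a coupon collector theorem of Gast (2011).

The contributions of this paper are these:

- We replace all of these stages by one inequality about a single step of the algorithm. It holds for all $N$, $C$, $K$ and $p$. The only further tools are Markov's inequality and the union bound.
- The same argument yields a bound that implies (1), has explicit constants, and is nearly linear in $C$.

Sections 2 and 3 define the game and the algorithm. Section 4 contains the proof, and Section 5 recalls the fairness of the outcome. We discuss earlier work in Section 6 and conclude in Section 7.

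## 2. Preliminaries

Throughout, $N\ge C\ge1$, $K\ge1$ and $0<p<1$. We write $\mathcal C=\{1,\dots,C\}$ for the channels and $\mathcal K=\{0,\dots,K-1\}$ for the signal values. The harmonic numbers are $H_0=0$ and $H_n=1+\frac12+\dots+\frac1n$. They satisfy $\ln n\le H_n\le 1+\ln n$ for $n\ge1$.

**Definition 1.** In the *channel allocation game*, each of $N$ agents chooses an action in $\{0\}\cup\mathcal C$. Action $0$ means staying idle and pays $0$. Choosing a channel pays $1$ if nobody else chooses it, and otherwise pays $-\gamma$, where $\gamma>0$ is the cost of a collision.

An action profile is a *pure-strategy Nash equilibrium* if no agent gains by changing only her own action. It is *efficient* if it maximizes the total payoff.

**Definition 2.** Draw $k\in\mathcal K$ uniformly, and let each agent $i$ play $f_i(k)$, where $f_i:\mathcal K\to\{0\}\cup\mathcal C$. The maps $f_1,\dots,f_N$ form a *correlated equilibrium* (Aumann, 1974) if no agent can increase her expected payoff by changing only her own map. The equilibrium is *efficient* if the profile played for every $k$ is efficient.

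## 3. Learning Algorithm

The state of the algorithm of Cigler and Faltings consists of the maps $f_1,\dots,f_N$. They initialize all entries independently and uniformly in $\mathcal C$.

In each step, a signal $k\in\mathcal K$ is drawn uniformly and independently of the past. Every agent $i$ plays $f_i(k)$. The agents then update simultaneously, with independent random choices:

1. An agent who was alone on her channel changes nothing.
2. An agent who collided *backs off* with probability $p$, setting $f_i(k):=0$.
3. An idle agent monitors a uniformly random channel $c$. If nobody transmitted on $c$ in this step, she sets $f_i(k):=c$.

The *load* of a pair $(k,c)\in\mathcal K\times\mathcal C$ is the number of agents with $f_i(k)=c$. The pair is *settled* if its load is $1$. A settled pair stays settled, because its user never leaves and nobody joins an occupied channel.

## 4. Convergence

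Let $T$ be the number of steps until all $KC$ pairs are settled. From then on, the state does not change.

### 4.1 Convergence Time

**Theorem 1.** *Let $\tau=\dfrac{2K(H_N+2C)}{p(1-p)}$. From any initial state, and for every integer $t\ge0$,*

$$\Pr(T>t)\le 2KC\left(1-\frac1\tau\right)^t
\qquad\text{and}\qquad
E[T]\le\tau\,\big(2+\ln(2KC)\big).$$

We follow a single pair $(k,c)$, and measure how far it is from being settled.

**Definition 3.** Put $L=H_N+2C$ and $A=L/(1-p)$. The *weight* of a pair $(k,c)$ with load $n$ is

$$w=\begin{cases}
0 & \text{if } n=1,\\
A+H_n & \text{if } n\ge2,\\
A+L-1 & \text{if } n=0 \text{ and some agent is idle for signal } k,\\
A+L & \text{if } n=0 \text{ and no agent is idle for signal } k.
\end{cases}$$

The constant $L$ makes filling an empty channel count as progress, even if all $N$ agents enter it. The constant $A$ makes the chance that a collision leaves one survivor pay for the risk that it leaves none. Since $L\le A$, every unsettled pair has

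$$A\le w\le A+L\le 2A. \tag{2}$$

**Lemma 2.** *Fix a state in which $(k,c)$ is unsettled and has weight $w$. Its weight $w'$ after a step with signal $k$ satisfies $E[w']\le w-p$.*

*Proof.* Let $n$ be the current load.

*Case 1: $n\ge2$.* Nobody joins the channel, so the new load $X$ is binomial with parameters $(n,1-p)$. Checking $X=0$, $X=1$ and $X\ge2$ in Definition 3 gives

$$w'\le A+H_X+L\cdot\mathbf 1_{X=0}-A\cdot\mathbf 1_{X=1}.$$

The last two terms together have nonpositive expectation, because

$$L\Pr(X=0)=Lp^n\le Lnp^{n-1}=A\Pr(X=1).$$

The difference $H_n-H_X$ is a sum of $n-X$ terms, each at least $1/n$. Its expectation is thus at least $E[n-X]/n=p$. Hence $E[w']\le A+H_n-p=w-p$.

*Case 2: $n=0$ and some agent is idle.* With probability $1/C$, this agent monitors $c$ and takes it. In that event $w'\le A+H_N=A+L-2C$, whoever else joins. Otherwise $w'\le A+L$. Hence $E[w']\le A+L-2=w-1\le w-p$.

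*Case 3: $n=0$ and no agent is idle.* Nobody monitors $c$, so it stays empty. The $N\ge C$ agents all use the other $C-1$ channels, so one of them is in a collision. With probability $p$ she becomes idle, and then $w'=w-1$. Otherwise $w'\le w$. Hence $E[w']\le w-p$. $\square$

*Proof of Theorem 1.* Let $w_t$ be the weight of $(k,c)$ after $t$ steps. Signal $k$ occurs with probability $1/K$, and other signals leave this weight unchanged. If the pair is unsettled, Lemma 2 gives

$$E[w_{t+1}\mid\text{state after } t \text{ steps}]\le w_t-\frac pK\le\left(1-\frac1\tau\right)w_t,$$

where we used $w_t\le2A$ and $\tau=2KA/p$. If the pair is settled, then $w_{t+1}=w_t=0$. Taking expectations and iterating, we get $E[w_t]\le2A(1-1/\tau)^t$.

By (2) and Markov's inequality, the pair is unsettled after $t$ steps with probability at most $E[w_t]/A\le2(1-1/\tau)^t$. A union bound over the $KC$ pairs proves the first claim.

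This tail bound is at most $1$ at $s=\lceil\tau\ln(2KC)\rceil$. Since $\tau\ge1$,

$$E[T]=\sum_{t\ge0}\Pr(T>t)\le s+\sum_{j\ge0}\left(1-\frac1\tau\right)^j=s+\tau\le\tau\,\big(2+\ln(2KC)\big).\qquad\square$$

### 4.2 Convergence to a Correlated Equilibrium

The theorem of Cigler and Faltings now follows, with its full dependence on all four parameters.

**Theorem 3.** *The algorithm of Section 3 converges almost surely to maps that prescribe an efficient pure-strategy Nash equilibrium for every signal value. These maps form an efficient correlated equilibrium. The expected number of steps is bounded by (1), with an absolute implied constant.*

*Proof.* By Theorem 1, $T$ is finite almost surely. After time $T$, every channel has exactly one user for every signal. A transmitting agent receives the largest possible payoff, and an idle agent would collide on any channel. Each profile is therefore a Nash equilibrium. Its total payoff is $C$, which is the maximum. Since no deviation is profitable for any $k$, none is profitable on average over $k$, so the maps form an efficient correlated equilibrium.

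It remains to compare the bounds. If $N=1$, then $C=1$ and the initialization gives $T=0$. Let $N\ge2$, so that $H_N\le3\ln N$. From $\max(1,\ln C)\le H_C\le\min(C,H_N)$ we get

$$2+\ln(2KC)\le(4+\ln K)H_C
\qquad\text{and}\qquad
H_C(H_N+2C)\le3CH_N.$$

Theorem 1 then yields

$$E[T]\le18\,K(4+\ln K)\,\frac{C}{1-p}\cdot\frac{\ln N}{p}.$$

This is within the bound (1), even with the summand $C$ removed from its square brackets. $\square$

**Remark.** For fixed $p$ and $N=C\le K$, Theorem 1 gives $E[T]=O(KCH_K)$. As a bound over all initial states, this order is optimal. To see this, start each signal with one idle agent and the others on distinct channels. While $j$ unsettled pairs remain, a step settles one of them with probability $j/(KC)$. Hence $E[T]=KCH_K$.

## 5. Fairness

The fairness guarantee of Cigler and Faltings concerns only the final state. We recall their calculation for completeness.

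Under the uniform initialization, different signal values have independent initial entries and use independent random choices, so their final profiles are independent. By symmetry, a given agent transmits in each of them with probability $C/N$. The number $Y$ of signals for which she transmits is therefore binomial with parameters $(K,C/N)$. Its Jain fairness index is

$$\frac{E[Y]^2}{E[Y^2]}=\frac{CK}{CK+N-C},$$

which tends to $1$ as $CK/N\to\infty$.

## 6. Related Work

The algorithm and Theorem 3 are due to Cigler and Faltings (2013), following their conference paper (Cigler & Faltings, 2011). The two estimates in Case 1 of Lemma 2 play the roles of their Lemmas 6 and 7, which bound the duration of a collision and the probability of a single survivor. Our estimates concern only one step, so they need no induction and no count of restarts.

The later analyses that we know of build on the original one. Danassis and Faltings (2019) sharpen the factor $\frac1{1-p}$ in (1) to $\frac{2-p}{2(1-p)}$. Danassis, Filos-Ratsikas, and Faltings (2019) carry the argument with alternating periods over to a rule for weighted matching. Both bounds remain quadratic in the number of resources. We are not aware of an earlier proof that treats one channel at a time in the full system, which is what Cases 2 and 3 make possible.

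The passage from Lemma 2 to Theorem 1 is standard. It is the *multiplicative drift* method of Doerr, Johannsen, and Winzen (2012), with the proof by Markov's inequality due to Doerr and Goldberg (2010). Gast (2011) also uses a contracting potential to prove the coupon collector theorem on which (1) relies. His potential is a sum of expected convergence times, one for each signal, so it requires a prior analysis of the case $K=1$. The weight in Definition 3 is explicit and needs no such input.

Using $H_n$ for a population that shrinks by a constant fraction is an instance of the idea of summing reciprocal drifts, as in Karp, Upfal, and Wigderson (1988). Following one participant at a time is familiar from the Musical Chairs algorithm of Rosenski, Shamir, and Szlak (2016), which has a different collision rule. What we add to these ideas is the weight in Definition 3 and its one-step analysis.

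## 7. Conclusions

We proved the convergence theorem of Cigler and Faltings from one drift inequality with three cases. An unsettled channel is either in a collision, or available to an idle agent, or waiting for a collision elsewhere to release an agent. In each case its weight falls by at least $p$ in expectation whenever its signal occurs. This gives the original theorem, an exponential tail bound, and a nearly linear dependence on the number of channels.
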